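# A Short Proof of the Optimal Bounds for Byzantine-resilient Federated Learning with User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Ioannidis, Yeh, Joe-Wong and Su recently gave order-matching bounds for strongly convex federated learning under Byzantine faults and user-level differential privacy (DP). Their upper bound rests on a Lyapunov analysis of ByzULDP, an algorithm with two levels of momentum. Their lower bound invokes a theorem based on fingerprinting codes. We give short, self-contained proofs of both bounds. For the upper bound, we apply one inequality about moving averages three times and insert the result into the descent inequality. This single computation covers strongly convex and non-convex objectives, under weaker conditions on the parameters. For the lower bound, we use a volume comparison and the independence of uncorrelated Gaussian vectors. The argument retains the factor $\log(1/\delta)$ and holds in every dimension.

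## 1 Introduction

A federated learning (FL) server may have to protect each client's entire dataset while some clients send arbitrary messages. Xiang et al. [1] quantify the cost of meeting both demands. Suppose that $f$ of $n$ clients are Byzantine, the heterogeneity is $G$, and the objective is $\mu$-strongly convex on $\mathbb R^d$. Their main result is a lower bound of order

$$
\frac{G^2}{\mu^2}\left(\frac fn+\Big(1+\frac fn\Big)\frac{d\log(1/\delta)}{\epsilon^2(n-f)^2}\right)
$$

on the squared error, together with an upper bound for their algorithm ByzULDP. The two agree when the condition number is bounded and the clipping level is of order $G$.

The proofs in [1] are long. The convergence analysis has four separate lemmas on momentum errors and two Lyapunov functions, whose coefficients are checked one at a time. The lower bound uses three constructions and takes its hardest step from Steinke and Ullman [16]. This leads to the following question.

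> ***Question:*** *Can both bounds be derived in full by short arguments from first principles?*

**Contributions.** We show that they can. Our Theorems 1–4 correspond, in order, to the four theorems in the main text of [1].

- In Section 4, we obtain the lower bound without fingerprinting codes or a fingerprinting lemma. Beyond group privacy, the only tools are Markov's inequality and Gaussian tail bounds.
- In Section 5, we write the server update of ByzULDP as a moving average. We also obtain the two properties of the trimmed mean that we need, each in a few lines.
- In Section 6, we prove privacy and convergence. Both convergence theorems are special cases of one inequality, which follows from one lemma.

## 2 Related Work

**Byzantine-resilient learning.** The closest work is [1], to which the model, the algorithm and the rates are due. We know of no other proof of its theorems. The trimmed mean was analyzed in [6], and the robustness inequality we use was introduced in [2]. Client momentum and the indistinguishability argument for the Byzantine lower bound come from [2, 4, 5]. Ruan et al. [7] analyze client momentum under the same heterogeneity assumption, without privacy or server momentum. Gaucher et al. [9] treat robust aggregation as an inexact gradient oracle. With privacy, the analyses in [3, 8] use Lyapunov functions. Islamov et al. [8] also note that the server momentum in their locally private method is post-processing.

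**Analysis of momentum.** Our upper bound combines familiar devices. Closing a loop of inequalities between weighted sequence norms is the small-gain method, used for distributed optimization in [10]. The descent inequality that retains the squared step length appears in [11] and is applied to momentum in [12]. Linearly growing weights are used in [13]. The saving here comes from choosing one norm in which all three momentum errors obey the same lemma, for both step-size schedules.

**Lower bounds for private estimation.** Tracing by inner products is due to [14, 15], and the use of group privacy to gain the factor $\log(1/\delta)$ is due to [16]. Narayanan [17] simplifies tracing arguments with conjugate priors. Data of unknown location are treated in [18, 19], up to logarithmic factors. Our volume argument is a continuous form of packing [20, 21]. Our tracing argument shows only that a few events can occur together, so it needs no estimate of expected correlations.

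## 3 Problem Formulation

**Federated learning system.** Client $i\in[n]$ holds a dataset with empirical loss $F_i:\mathbb R^d\to\mathbb R$. An unknown set $\mathcal G$ of $h\ge n-f$ clients is honest, where $f<n/2$. The goal is to minimize

$$
F_{\mathcal G}=\frac1h\sum_{i\in\mathcal G}F_i .
$$

We assume that $F_{\mathcal G}^*=\inf F_{\mathcal G}$ is finite, and write $\theta^*$ for the minimizer in the strongly convex case. A bar denotes an average over $\mathcal G$, norms are Euclidean, and $\Lambda=\log(1/\delta)$.

**Threat model.** The server is trusted. The clients outside $\mathcal G$ follow an arbitrary joint randomized strategy. Their only access to the honest data is through the server's earlier publications.

**Definition 1** (Byzantine user-level DP [1]). An algorithm is $(\epsilon,\delta)$-DP if its published transcript $\mathcal A$ satisfies

$$
\mathbb P(\mathcal A(\mathcal D)\in Q)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal D')\in Q)+\delta
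$$

for every Byzantine strategy, every measurable $Q$, and all collections $\mathcal D,\mathcal D'$ of honest datasets that differ at one client.

## 4 Lower Bound

The proofs for this section are in Appendix C.

**Assumption 1.** For all $\theta$,

$$
\frac1h\sum_{i\in\mathcal G}\|\nabla F_i(\theta)-\nabla F_{\mathcal G}(\theta)\|^2\le B^2\|\nabla F_{\mathcal G}(\theta)\|^2+G^2 .
$$

**Theorem 1.** *Let $0<\mu\le L$, $B\ge0$, $G>0$, $m,d\ge1$ and $1\le f<n/2$. Let $\epsilon,\gamma\in(0,1)$ and $0<\delta\le(n-f)^{-1-\gamma}$. There is a distribution over instances with $m$ samples per client and $f$ Byzantine clients that has the following properties. Every $F_i$ is $L$-smooth and $\mu$-strongly convex, Assumption 1 holds, and the output $\hat\theta$ of every $(\epsilon,\delta)$-DP algorithm satisfies*

$$
\mathbb E\|\nabla F_{\mathcal G}(\hat\theta)\|^2=\mu^2\,\mathbb E\|\hat\theta-\theta^*\|^2\ge c_\gamma G^2\left(\frac fn+\Big(1+\frac fn\Big)\frac{d\log(1/\delta)}{\epsilon^2(n-f)^2}\right).
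$$

*Here $c_\gamma>0$ depends only on $\gamma$.*

The lower restriction on $\delta$ in [1] is not needed. Since $1+f/n<3/2$, no separate argument is needed for the coupled term either.

The instances are quadratic, so the task is to estimate the mean of points $x_i\in\mathbb R^d$ whose variance $V(x)=\frac1h\sum_{i\in\mathcal G}\|x_i-\bar x\|^2$ is at most one. The Byzantine term follows from the usual two-point argument. The privacy term is the content of the next lemma.

**Lemma 1** (Private mean estimation). *Let $h\ge2$, $\epsilon,\gamma\in(0,1)$ and $0<\delta\le h^{-1-\gamma}$. There is a distribution on $\{x:V(x)\le1\}$ under which every $(\epsilon,\delta)$-DP map $M:(\mathbb R^d)^h\to\mathbb R^d$ satisfies*

$$
\mathbb E\|M(x)-\bar x\|^2\ge c'_\gamma\,\frac{d\Lambda}{\epsilon^2h^2},
$$

*where $c'_\gamma>0$ depends only on $\gamma$.*

The right side is unbounded in $d$. Data in a fixed ball, as used in [1], cannot give this whole range, because a constant output then has bounded error. We therefore let the common location of the data vary, which Assumption 1 permits.

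## 5 Algorithm: ByzULDP

Let $R$ be the coordinate-wise trimmed mean (CWTM). In each coordinate, it discards the $f$ smallest and $f$ largest of its $n$ inputs and averages the rest. ByzULDP [1] starts from a given $\theta^0$ and $m_i^{-1}=v^{-1}=0$. It runs for $t=0,\dots,T-1$ with $\alpha_t,\beta_t\in[0,1]$.

**Client-side.** An honest client projects its stochastic gradient $\nabla\ell_i(\theta^t;\xi_i^t)$ onto the ball of radius $C$ about the origin, obtaining $\hat g_i^t$. It then sends

$$
m_i^t=\alpha_tm_i^{t-1}+(1-\alpha_t)\hat g_i^t . \tag{1}
$$

Let $\hat m^t$ be the list of all $n$ messages, including the Byzantine ones.

**Server-side.** The server applies $R$ to the vectors $\beta_tv^{t-1}+(1-\beta_t)\hat m_i^t$ and adds $(1-\beta_t)Z^t$, with fresh noise $Z^t\sim\mathcal N(0,s^2I)$. The result $v^t$, written $\tilde R^t$ in [1], is the update direction. Because $R$ commutes with translations and nonnegative scalings, the update is

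$$
v^t=\beta_tv^{t-1}+(1-\beta_t)\big(R(\hat m^t)+Z^t\big),\qquad \theta^{t+1}=\theta^t-\eta_tv^t . \tag{2}
$$

Thus the server, like each client, keeps a moving average.

**Lemma 2** (CWTM). *Let $\kappa=f/(n-2f)$.*

1. *For all $x_1,\dots,x_n\in\mathbb R^d$, we have $\|R(x)-\bar x\|^2\le\kappa V(x)$.*
2. *Changing one input by a vector $u$ changes $R(x)$ by at most $\|u\|/(n-2f)$ in norm.*

We use this value of $\kappa$ throughout. It is at most the coefficient $\frac{6f}{n-2f}\big(1+\frac f{n-2f}\big)$ used in [1], so our statements imply the same statements with that coefficient.

## 6 Convergence Analysis of ByzULDP (Upper Bound)

Appendix D proves Lemma 2 and the privacy guarantee. Appendix E proves the convergence results.

### 6.1 Additional Assumptions

Let $\mathcal F^t$ be the history before the samples of round $t$ are drawn. As in [1], the honest clients sample independently given $\mathcal F^t$.

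**Assumption 2.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.** Given $\mathcal F^t$, each honest stochastic gradient has mean $\nabla F_i(\theta^t)$ and variance at most $\sigma^2$.

Xiang et al. also assume that all stochastic gradients have norm at most $C$, so that clipping has no effect. A strongly convex function on $\mathbb R^d$ cannot literally satisfy this. To keep the statements meaningful, we drop that assumption and carry the clipping bias along:

$$
b_i^t=\mathbb E[\hat g_i^t\mid\mathcal F^t]-\nabla F_i(\theta^t),\qquad \zeta^2=\max_{t<T}\frac1h\sum_{i\in\mathcal G}\mathbb E\|b_i^t\|^2 .
$$

**Under the assumptions of [1], $\zeta=0$.**

### 6.2 Privacy Results

**Theorem 2** (User-level DP). *Let $\delta\in(0,1)$ and $0<\epsilon\le8\Lambda$. ByzULDP is $(\epsilon,\delta)$-DP whenever*

$$
s^2\ge\frac{32C^2T\Lambda}{\epsilon^2(n-2f)^2}.
$$

*In particular, if $n\ge(2+\nu)f$ with $\nu>0$, it is $(\epsilon,\delta)$-DP at the noise level of [1], which is given by*

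$$
\frac{ds^2}{T}=\Gamma:=\frac{32\,dC^2\log(1/\delta)}{\epsilon^2n^2}\Big(1+\frac{4(2+\nu)^2}{\nu^2}\frac fn\Big). \tag{3}
$$

### 6.3 Convergence Results

Let $\mu\in[0,L]$ satisfy $\|\nabla F_{\mathcal G}\|^2\ge2\mu(F_{\mathcal G}-F_{\mathcal G}^*)$. A $\mu$-strongly convex objective has this property, and every objective has it with $\mu=0$. Both schedules of [1] have the form

$$
\frac1{\eta_t}=w_t:=w_0+\frac{\mu t}{10},\qquad 1-\alpha_t=k_1L\eta_t,\qquad 1-\beta_t=k_2L\eta_t,\qquad w_0\ge L\max\{k_1,k_2\}. \tag{4}
$$

We measure every random sequence $y$ by the same quantity,

$$
[y]=\sum_{t=0}^{T-1}w_t\,\mathbb E\|y^t\|^2 .
$$

**Lemma 3** (Moving averages). *Let $1\le k\le w_0/L$ and $c_t=kL/w_t$. Suppose that square-integrable random vectors satisfy*

$$
y^t=(1-c_t)y^{t-1}+c_t(x^t+z^t),\qquad \mathbb E[z^t\mid y^{t-1},x^t]=0,\qquad \mathbb E\|z^t\|^2\le\omega^2,
$$

*with $y^{-1}$ deterministic. Then*

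$$
[y]\le2[x]+2kLT\omega^2+\frac{2w_0^2}{kL}\|y^{-1}\|^2 .
$$

Write $g^t=\nabla F_{\mathcal G}(\theta^t)$, $\Delta_t=\mathbb EF_{\mathcal G}(\theta^t)-F_{\mathcal G}^*$, and

$$
W=\sum_{t<T}w_t,\qquad H=\kappa G^2+(1+\kappa)\zeta^2,\qquad \Sigma=12k_1\Big(\kappa+\frac1h\Big)\sigma^2+2k_2ds^2 .
$$

Lemma 3 applies to the spread of the client momenta, to the error of their mean, and to the error of the server momentum. These three applications give the following inequality.

**Proposition 1.** *Suppose that Assumptions 1–3 and (4) hold, with $k_1,k_2\ge8$ and $\kappa B^2\le1/96$. For every Byzantine strategy and every $T\ge1$,*

$$
2w_{T-1}^2\Delta_T+\tfrac14[g]\le6w_0^2\Delta_0+24HW+LT\Sigma . \tag{5}
$$

Each term on the left yields one theorem.

**Theorem 3** (Strongly convex). *In the setting of Proposition 1, let $F_{\mathcal G}$ be $\mu$-strongly convex and use the noise level (3). Write $w_0=aL/10$, so that $\eta_t=\frac{10}{\mu(t+aL/\mu)}$. Then*

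$$
\mathbb E\|\theta^T-\theta^*\|^2\le\frac{240H}{\mu^2}+\frac{200k_2L\,\Gamma}{\mu^3}+\frac{1200k_1L(\kappa+1/h)\sigma^2}{\mu^3T}+\frac{6a^2L^2\Delta_0}{\mu^3T^2}.
$$

**Theorem 4** (Non-convex). *In the setting of Proposition 1, take $\mu=0$, so that $\eta_t\equiv\eta$, and use the noise level (3). Then*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F_{\mathcal G}(\theta^t)\|^2\le\frac{24\Delta_0}{\eta T}+96H+48k_1\eta L\Big(\kappa+\frac1h\Big)\sigma^2+8k_2\eta LT\,\Gamma .
$$

**Corollary 1.** *Let $\Delta_0>0$ and $\eta=\min\{1/(2L\max\{k_1,k_2\}),\sqrt{\Delta_0/(LT\Sigma)}\}$. For fixed $k_1,k_2$, the bound in Theorem 4 is*

$$
O\left(H+\sqrt{L\Delta_0\Gamma}+\sigma\sqrt{\frac{L\Delta_0(\kappa+1/h)}{T}}+\frac{L\Delta_0}T\right).
$$

**Remark 1** (Recovering the bounds of [1]).

- **Parameters.** The strongly convex theorem of [1] takes $(k_1,k_2)=(4900,55)$, $a\ge49000$ and $\kappa B^2\le1/600$. The non-convex theorem takes $(k_1,k_2)=(5100,50)$, $\eta<1/(5100L)$ and $\kappa B^2\le1/23625$. Both choices meet our hypotheses.
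- **Rates.** With $\zeta=0$ we have $H=\kappa G^2$. Each term in our bounds is then at most a constant times a term in the corresponding bound of [1], where $a$ and $\nu$ are also treated as constants.
- **Optimality.** For $n\ge(2+\nu)f$ we have $\kappa=O(f/n)$. With $\zeta=0$, the first two terms of Theorem 3 therefore match Theorem 1 in the sense of [1], namely when $L/\mu=O(1)$ and $C=\Theta(G)$.

## 7 Conclusion

We have reproved the lower bound, the privacy guarantee and both convergence theorems of [1] by elementary arguments. Both levels of momentum are controlled by the same inequality for moving averages. The privacy lower bound needs only group privacy, a volume comparison and Gaussian independence.

# Appendices

## A Limitations

As in [1], the server is trusted, and the privacy terms of the upper and lower bounds differ by a factor of order $(L/\mu)(C/G)^2$. We record the effect of the clipping bias $\zeta$, which the assumptions of [1] set to zero, but we do not estimate it.

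## B Useful Inequalities

1. **Gaussian tails.** If $z\sim\mathcal N(0,I_d/(4d))$, $y$ is independent of $z$, and $\tau>0$, then
$$
\mathbb P\big(\langle y,z\rangle>\tau\|y\|\big)\le e^{-2d\tau^2},\qquad \mathbb P\big(\|z\|\notin[\tfrac14,1]\big)\le2e^{-d/4}. \tag{6}
$$
The second inequality follows from the Chernoff bound $(ue^{1-u})^{d/2}$ for the tails of $\chi^2_d/d$, at $u=1/4$ and $u=4$.

2. **Group privacy.** If $M$ is $(\epsilon,\delta)$-DP and $x,x'$ differ in at most $j$ entries, then $j$ applications of the definition give
$$
\mathbb P(M(x)\in Q)\le e^{j\epsilon}\,\mathbb P(M(x')\in Q)+je^{(j-1)\epsilon}\delta . \tag{7}
$$

## C Lower Bound

### C.1 Proof of Lemma 1

Here $\gtrsim$ hides positive constants that depend only on $\gamma$. Set

$$
k=\Big\lceil\frac{\gamma\Lambda}{4\epsilon}\Big\rceil,\qquad q=1-2^{-\gamma/4},\qquad K=32\log_2\frac{56}q .
$$

Since $h\le\delta^{-1/(1+\gamma)}$ and $\delta\le1/2$, we have $he^{(k-1)\epsilon}\delta\le\delta^{\gamma/(1+\gamma)-\gamma/4}\le1-q$. For $j\le k$, inequality (7) therefore gives

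$$
\mathbb P(M(x)\in Q)\le e^{j\epsilon}\,\mathbb P(M(x')\in Q)+(1-q)\frac jh . \tag{8}
$$

In each case below, let $\phi=M(x)-\bar x$ and $r^2=(4/q)\,\mathbb E\|\phi\|^2$, with the expectation taken under the hard distribution for that case. We may assume that $r$ is finite. By Markov's inequality, $\|\phi\|>r$ has probability at most $q/4$ under that distribution. It suffices to show that $r^2\gtrsim d\Lambda/(\epsilon h)^2$.

**Case 1: $k\ge h$ or $d\le K\Lambda$.** Let $1\le j\le\min\{k,h\}$ and $p=j/h$, and let $\rho>0$ satisfy $\rho^2p(1-p)\le1$. Draw $z$ uniformly from the unit ball. Give $j$ clients the point $\rho z$ and the others the point $0$. Then $\bar x=p\rho z$ and $V(x)\le1$.

Apply (8) for each $z$ with $x'=0$, and average over $z$. Since $M(0)$ is independent of $z$, comparing volumes gives

$$
1-\frac q4\le e^{j\epsilon}\,\mathbb P\big(\|M(0)-p\rho z\|\le r\big)+1-q\le e^{j\epsilon}\Big(\frac r{p\rho}\Big)^d+1-q .
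$$

Hence $r\ge\frac q2e^{-j\epsilon/d}p\rho$.

If $k\ge h$, take $j=h$. Then $\rho$ is unrestricted, and a large enough $\rho$ proves the claim.

Otherwise $\epsilon h>\gamma\Lambda/4$ and $d\le K\Lambda$. Take $j=\min\{k,\lceil d/\epsilon\rceil\}$ and $\rho=p^{-1/2}$. Then $j\epsilon\le2d$ and $j\gtrsim d/\epsilon$, so

$$
r^2\gtrsim\frac jh\gtrsim\frac d{\epsilon h}\gtrsim\frac{d\Lambda}{\epsilon^2h^2}.
$$

**Case 2: $k<h$ and $d>K\Lambda$.** Split the clients into $N=\lceil h/k\rceil\ge2$ blocks of size at most $k$, and let $p_i$ be the fraction of clients in block $i$. Put $\tau=\frac18\sqrt{K\Lambda/d}\le\frac18$. Draw independent $z_0,\dots,z_N\sim\mathcal N(0,I_d/(4d))$, and give every client in block $i$ the point

$$
\frac{z_0}{N\tau}+z_i .
$$

The Gaussian vector $S=z_1+\dots+z_N-N\tau z_0$ is uncorrelated with each of these points. It is therefore independent of $x$, and hence of $\phi$. Consider four events:

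- **(a)** $\frac14\le\|z_i\|\le1$ for $0\le i\le N$;
- **(b)** $\|\phi\|\le r$;
- **(c)** $\langle\phi,S\rangle\ge-N\tau\|\phi\|$;
- **(d)** $\langle\phi+p_iz_i,z_i\rangle\le\tau\|\phi+p_iz_i\|$ for $1\le i\le N$.

On (a), we have $V(x)\le\sum_ip_i\|z_i\|^2\le1$. The hard distribution is the law of $x$ conditioned on (a). The probabilities below refer to the unconditioned experiment.

*The four events can occur together.* Let $\pi_0=e^{-2d\tau^2}=\delta^{K/32}$. By (6), event (a) fails with probability at most $2(N+1)e^{-d/4}\le3N\pi_0$. The probability that (a) holds and (b) fails is at most $q/4$. The covariance of $S$ is $N+N^2\tau^2\le N^2$ times that of $z_0$, so (c) fails with probability at most $\pi_0$.

For (d), let $x'$ be the dataset obtained by replacing $z_i$ with $0$. Then $\phi+p_iz_i=M(x)-\bar x'$, whereas $M(x')-\bar x'$ is independent of $z_i$. For fixed $z_0,\dots,z_N$, apply (8) to

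$$
Q=\{y:\langle y-\bar x',z_i\rangle>\tau\|y-\bar x'\|\}.
$$

Averaging and using (6), the $i$-th inequality in (d) fails with probability at most $e^{k\epsilon}\pi_0+(1-q)p_i$.

Since $N\le1/\delta$, $e^{k\epsilon}\le3/\delta$ and $\delta\le1/2$, the total failure probability is at most

$$
7\delta^{K/32-2}+\frac q4+1-q\le\frac q2+\frac q4+1-q<1 .
$$

*Together they force a large error.* By (a) and (d),

$$
\frac{p_i}{32}\le p_i\|z_i\|\big(\|z_i\|-\tau\big)\le\tau\|\phi\|-\langle\phi,z_i\rangle .
$$

Sum over $1\le i\le N$ and use (a), (b) and (c):

$$
\frac1{32}\le N\tau\|\phi\|-\langle\phi,S\rangle-N\tau\langle\phi,z_0\rangle\le3N\tau r .
$$

Finally, $N\le2h/k\le8\epsilon h/(\gamma\Lambda)$, so $r^2\ge(96N\tau)^{-2}\gtrsim d\Lambda/(\epsilon h)^2$. ∎

### C.2 Proof of Theorem 1

Let $h=n-f\ge2$. Client $i$ holds $m$ copies of a point $x_i\in\mathbb R^d$, with loss

$$
F_i(\theta)=\frac\mu2\Big\|\theta-\frac G\mu x_i\Big\|^2 .
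$$

These functions are $L$-smooth and $\mu$-strongly convex, and $V(x)\le1$ implies Assumption 1. With $M=\mu\hat\theta/G$,

$$
\|\nabla F_{\mathcal G}(\hat\theta)\|^2=\mu^2\|\hat\theta-\theta^*\|^2=G^2\|M-\bar x\|^2 .
$$

In both constructions below, the Byzantine clients simply run the protocol on the data assigned to them.

**Privacy term.** Fix $f$ Byzantine clients and assign them the point $0$. Then $M$ is an $(\epsilon,\delta)$-DP function of the honest points. Drawing those points as in Lemma 1 gives $\mathbb E\|M-\bar x\|^2\ge c'_\gamma d\Lambda/(\epsilon h)^2$.

**Byzantine term.** Let $p=f/h$ and let $u$ be a unit vector. Assign $u/\sqrt p$ to $f$ clients, $-u/\sqrt p$ to another $f$ clients, and $0$ to the rest. A fair coin decides which of the first two groups is Byzantine. Then $\bar x=\pm\sqrt p\,u$ and $V(x)=1-p$. The output is independent of the coin, so $\mathbb E\|M-\bar x\|^2\ge p\ge f/n$.

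An equal mixture of the two constructions proves the theorem, since $1+f/n<3/2$. ∎

## D Privacy Analysis

### D.1 Proof of Lemma 2

Both claims follow from the case $d=1$ by summing squares over the coordinates.

**Part 1.** Translate so that $\bar x=0$, and let $y_1\le\dots\le y_h$ be the honest values. For $j\le h$, the $j$-th smallest of all $n$ inputs is at most $y_j$. So $R(x)$ is at most the average of $y_{f+1},\dots,y_{n-f}$, which is at most the average of $y_{f+1},\dots,y_h$. By $\sum_jy_j=0$ and the Cauchy–Schwarz inequality,

$$
R(x)\le\frac1{h-f}\sum_{j=1}^h\Big(\mathbf 1_{j>f}-\frac{h-f}h\Big)y_j\le\sqrt{\frac f{h-f}V(x)}\le\sqrt{\kappa V(x)} .
$$

Replacing $x$ with $-x$ gives the matching lower bound.

**Part 2.** Raising one input by $u\ge0$ lowers no order statistic and raises their sum by $u$. The sum of the middle $n-2f$ therefore rises by an amount in $[0,u]$. ∎

### D.2 Proof of Theorem 2

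This is the standard computation for composed Gaussian mechanisms; see [22]. By (2), the transcript is a function of the vectors $Y^t=R(\hat m^t)+Z^t$. Fix the random seeds of all clients. It suffices to prove privacy for each choice of seeds and then average.

The values $Y^0,\dots,Y^{t-1}$ now determine all messages in round $t$. Under neighboring collections, only one of these messages differs. It differs by at most $2C$, because (1) gives $\|m_i^t\|\le C$. By Lemma 2, the two conditional laws of $Y^t$ are Gaussians whose means differ by a vector $u_t$ with

$$
\frac{\|u_t\|^2}{s^2}\le\frac{4C^2}{(n-2f)^2s^2}\le\frac\rho T,\qquad \rho:=\frac{\epsilon^2}{8\Lambda}\le\epsilon .
$$

Under the first collection, the log-likelihood ratio of $(Y^t)_{t<T}$ is

$$
\sum_{t<T}\frac{\langle Z^t,u_t\rangle}{s^2}+\sum_{t<T}\frac{\|u_t\|^2}{2s^2}.
$$

The second sum is at most $\epsilon/2$. By successive conditioning, the moment generating function of the first is at most $e^{\lambda^2\rho/2}$ at each $\lambda$. The first sum therefore exceeds $\epsilon/2$ with probability at most $e^{-\epsilon^2/(8\rho)}=\delta$. Outside this event the likelihood ratio is at most $e^\epsilon$, which proves privacy.

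The noise level (3) is large enough because $n-2f\ge\nu n/(2+\nu)$, and so

$$
\frac{n^2}{(n-2f)^2}=1+\frac{4f(n-f)}{(n-2f)^2}\le1+\frac{4(2+\nu)^2}{\nu^2}\frac fn .\qquad∎
$$

## E Convergence Analysis

### E.1 Proof of Lemma 3

With $\lambda=\mu/10\le kL/4$, we have

$$
w_{t+1}(w_{t+1}-kL)=w_t^2+(2\lambda-kL)w_t+\lambda(\lambda-kL)\le w_t^2-\frac{kL}2w_t . \tag{9}
$$

Since the noise is conditionally centered and the squared norm is convex,

$$
\mathbb E\|y^t\|^2\le(1-c_t)\mathbb E\|y^{t-1}\|^2+c_t\mathbb E\|x^t\|^2+c_t^2\omega^2 .
$$

Let $A_t=w_t(w_t-kL)\,\mathbb E\|y^{t-1}\|^2\ge0$. Multiplying by $w_t^2$ and using (9) gives

$$
A_{t+1}+\frac{kL}2w_t\,\mathbb E\|y^t\|^2\le A_t+kLw_t\,\mathbb E\|x^t\|^2+k^2L^2\omega^2 .
$$

Sum over $t<T$, use $A_0\le w_0^2\|y^{-1}\|^2$, and divide by $kL/2$. ∎

### E.2 Proof of Proposition 1

All second moments below are finite, by induction on $t$ using Lemma 2(1) and Assumption 2.

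**Step 1: Descent.** Smoothness, $L\eta_t\le1/2$ and the identity $2\langle g,v\rangle=\|g\|^2+\|v\|^2-\|v-g\|^2$ give

$$
\Delta_{t+1}\le\Delta_t-\frac1{2w_t}\,\mathbb E\Big(\|g^t\|^2+\tfrac12\|v^t\|^2-\|v^t-g^t\|^2\Big).
$$

Multiply by $2w_t^2$ and apply $\frac12\mathbb E\|g^t\|^2\ge\mu\Delta_t$ to half of the gradient term. The coefficient of $\Delta_t$ becomes $2w_t^2-\mu w_t$, which is at most $2w_{t-1}^2$ for $t\ge1$. Summing over $t$ yields

$$
2w_{T-1}^2\Delta_T+\tfrac12[g]+\tfrac12[v]\le2w_0^2\Delta_0+[v-g]. \tag{10}
$$

**Step 2: The change in the gradient.** For $k\in\{k_1,k_2\}$ and $c_t=kL/w_t$, set $g^{-1}=g^0$ and

$$
u_k^t=\frac{1-c_t}{c_t}\,(g^{t-1}-g^t).
$$

Any recursion $y^t=(1-c_t)y^{t-1}+c_tx^t$ can then be written as

$$
y^t-g^t=(1-c_t)(y^{t-1}-g^{t-1})+c_t(u_k^t+x^t-g^t). \tag{11}
$$

We have $u_k^0=0$. For $t\ge1$, smoothness gives $\|u_k^t\|\le\frac{w_t-kL}{kw_{t-1}}\|v^{t-1}\|$. Also $w_t(w_t-kL)^2\le w_{t-1}^3$, by (9) and $0\le w_t-kL\le w_{t-1}$. Therefore

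$$
[u_k]\le[v]/k^2\le[v]/64 . \tag{12}
$$

**Step 3: Three moving averages.** Write $\hat g_i^t=\nabla F_i(\theta^t)+b_i^t+e_i^t$. Given $\mathcal F^t$, the $e_i^t$ are independent and centered. Their variances are at most $\sigma^2$, because clipping is 1-Lipschitz.

Let $P(x)=h^{-1/2}(x_i-\bar x)_{i\in\mathcal G}$. This map is linear, and $\|P(x)\|^2=V(x)\le\frac1h\sum_{i\in\mathcal G}\|x_i\|^2$. By (1), (2) and (11), Lemma 3 applies to each row of the following table.

| $y^t$ | $k$ | $x^t$ | $z^t$ | $\omega^2$ | $y^{-1}$ |
|---|---|---|---|---|---|
| $P(m^t)$ | $k_1$ | $P\big((\nabla F_i(\theta^t))_i\big)+P(b^t)$ | $P(e^t)$ | $\sigma^2$ | $0$ |
| $\bar m^t-g^t$ | $k_1$ | $u_{k_1}^t+\bar b^t$ | $\bar e^t$ | $\sigma^2/h$ | $-g^0$ |
| $v^t-g^t$ | $k_2$ | $u_{k_2}^t+(R(\hat m^t)-\bar m^t)+(\bar m^t-g^t)$ | $Z^t$ | $ds^2$ | $-g^0$ |

Bound each $\|x^t\|^2$ by the number of its summands times the sum of their squared norms. Use Assumption 1 in the first row and Lemma 2(1) in the third. In the last two rows, use (12), $\|g^0\|^2\le2L\Delta_0$ and $k\ge8$. This gives

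$$
\begin{aligned}
[P(m)]&\le4B^2[g]+4(G^2+\zeta^2)W+2k_1LT\sigma^2,\\
[\bar m-g]&\le\tfrac4{64}[v]+4\zeta^2W+2k_1LT\sigma^2/h+\tfrac12w_0^2\Delta_0,\\
[v-g]&\le\tfrac6{64}[v]+6\kappa[P(m)]+6[\bar m-g]+2k_2LTds^2+\tfrac12w_0^2\Delta_0 .
\end{aligned}
$$

**Step 4: Combining the bounds.** Substitute the first two lines into the third:

$$
[v-g]\le\tfrac{30}{64}[v]+24\kappa B^2[g]+\tfrac72w_0^2\Delta_0+24HW+LT\Sigma .
$$

Since $30/64\le1/2$ and $24\kappa B^2\le1/4$, inserting this into (10) proves (5). ∎

### E.3 Proofs of Theorems 3 and 4 and Corollary 1

**Strongly convex objectives.** We have $\mu\,\mathbb E\|\theta^T-\theta^*\|^2\le2\Delta_T$, $W\le Tw_{T-1}$ and $w_{T-1}\ge\mu T/10$. Drop $[g]$ from (5) and divide by $\mu w_{T-1}^2$:

$$
\mathbb E\|\theta^T-\theta^*\|^2\le\frac{600w_0^2\Delta_0}{\mu^3T^2}+\frac{240H}{\mu^2}+\frac{100L\Sigma}{\mu^3T}.
$$

Substituting $w_0=aL/10$ and $ds^2=T\Gamma$ gives Theorem 3.

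**Non-convex objectives.** Now $w_t=1/\eta$ and $W=T/\eta$. Drop the first term of (5) and multiply by $4\eta/T$:

$$
\frac1T\sum_{t<T}\mathbb E\|g^t\|^2\le\frac{24\Delta_0}{\eta T}+96H+4\eta L\Sigma .
$$

This is Theorem 4. For the step size in Corollary 1, the right side is $O\big(H+L\Delta_0/T+\sqrt{L\Delta_0\Sigma/T}\big)$. The corollary follows from $\Sigma/T=12k_1(\kappa+1/h)\sigma^2/T+2k_2\Gamma$. ∎
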